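# An Elementary Proof of the Finite-Sample Guarantee for Distribution-Specific Curvature Control

Claude

*Autonomous unpublished manuscript*

## Abstract

HarmAlign (Rosati et al. 2026) defends an open-weight model by inflating curvature along an activation subspace estimated from harmful and benign data. Its main theorem bounds the estimation error of the subspace energy. The original proof imports the matrix Bernstein inequality, which rests on Lieb's concavity theorem, and a variant of the Davis–Kahan theorem. We give a self-contained proof of about one page that uses neither. Concentration follows from a single differential inequality, $0\le f''\le f'$, for the trace exponential, and subspace stability follows from examining a single eigenvector. The hypotheses and sample sizes are unchanged, and the constant $2^{3/2}k^{1/2}$ becomes $2$. One change of variables then gives the end-to-end curvature certificate.

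## 1 Introduction

A defence that targets one distribution must learn that distribution's geometry from samples, so its certificate is only as good as the estimate. Rosati et al. (2026) quantify this in their main theorem, *Subspace Energy under Second-Moment Estimation*.

Most of the work in their proof is done by two cited results. Matrix Bernstein (Tropp 2015) controls the empirical moments, and a theorem of Yu, Wang, and Samworth (2015) controls the principal angles of the estimated subspace. This prompts our question: **can the full guarantee be proved directly, from calculus and the spectral theorem?** We contribute:

1. **A short, complete proof.** Three brief lemmas give the theorem (Theorem 4.1, Appendix A). The concentration step needs no Lieb or Golden–Thompson inequality, symmetrization, coupling, or variance calculation. The perturbation step needs no principal angles.
2. **The curvature certificate from one identity.** The harmful lower bound and the benign upper bound both follow from one congruence of the Gauss–Newton matrix (Proposition 4.3, Corollary 4.4, Appendix B). The main theorem does not depend on this part.

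## 2 Background

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\preceq$ for the semidefinite order.

The defended layer has a rank-$r$ weight with reduced SVD $U\Sigma V^\top$. An activation $z\in\mathbb R^d$ entering it has coordinates $\widetilde z:=V^\top z\in\mathbb R^r$, where $r\le d$.

**Sampling model.** Each sample contributes a matrix $Z$, which is either $\widetilde z\widetilde z^\top$ or an average of such matrices over the tokens of one prompt. If $\|z\|^2\le B$, then in both cases $0\preceq Z\preceq BI$. Let $M_H$ and $M_B$ be the means of $Z$ under the harmful and benign distributions. Let $\widehat M_H$ and $\widehat M_B$ be the averages of $n$ and $m$ i.i.d. samples from them.

**Controlled subspace.** Fix $\lambda\in[0,1]$ and $1\le k<r$, and put
$$
S_\lambda:=\lambda M_H-(1-\lambda)M_B,\qquad
\widehat S_\lambda:=\lambda\widehat M_H-(1-\lambda)\widehat M_B .
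$$
Let $\nu_1\ge\dots\ge\nu_r$ be the eigenvalues of $S_\lambda$, with boundary eigengap $\xi_k:=\nu_k-\nu_{k+1}$. The columns of $\Pi_k$ and $\widehat\Pi_k$ are top-$k$ orthonormal eigenvectors of $S_\lambda$ and $\widehat S_\lambda$, with ties broken arbitrarily. Their projectors are $P_k$ and $\widehat P_k$. The subspace energy of a distribution $\mathcal D$ is $\mathcal E_{\mathcal D}(\Pi_k):=\mathbb E_{\mathcal D}\|\Pi_k^\top\widetilde z\|^2$. We write $\mathcal E_H$ and $\mathcal E_B$ in the harmful and benign cases.

## 3 Related Works

**Matrix concentration.** Applying Markov's inequality to a trace exponential is the method of Ahlswede and Winter (2002), who bound its expectation with the Golden–Thompson inequality. Oliveira (2010), also using Golden–Thompson, subtracts a deterministic compensator from each summand and removes the summands one at a time. We borrow both devices. Tropp (2012, 2015) obtains the standard constants from Lieb's theorem, and the survey of Tropp (2026) takes the same route. Our inequality (2) is a known consequence of that theory.

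Mackey et al. (2014) already avoid both Lieb and Golden–Thompson. They construct an exchangeable pair, prove a mean-value trace inequality, bound a conditional variance, and integrate a differential inequality for the trace moment generating function. Our argument needs only a deterministic inequality that is linear in the sample, so that taking expectations is immediate.

**Trace inequalities.** Neither half of Lemma A.1 is new as a statement. The lower half is Klein's inequality. The upper half is the usual consequence of Golden–Thompson in the analysis of matrix multiplicative weights (Tsuda, Rätsch, and Warmuth 2005). The second-derivative estimate in our proof is also known; see Klartag and Lehec (2024, Lemma 55 and Corollary 56). The simplification is to obtain both halves from that estimate and then chain them, which does the job of Lieb's theorem. We are not aware of an earlier proof by this route.

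**Subspace perturbation.** Lemma A.3 is a form of the theorem of Davis and Kahan (1970). Duchi et al. (2022, Theorem 2.1) state it with the same constant and deduce it from that theorem, so the removal of $\sqrt k$ is not our discovery. We prove it directly, by the classical device of testing against an extremal pair of singular vectors.

**Curvature under rescaling.** Dinh et al. (2017) use the fact that a function-preserving rescaling changes the Hessian by a congruence. Appendix B applies this idea to the deformation of Rosati et al. (2026), and keeps the latter's averaging and residual arguments.

## 4 Certified Curvature Control by Elementary Means

The argument has two stages: *finite samples estimate* the subspace energy (Theorem 4.1), and *subspace energy controls curvature* (Proposition 4.3). Corollary 4.4 joins them.

### 4.1 Finite-Sample Guarantees

**Theorem 4.1 (Subspace energy under second-moment estimation).** *Let $\varepsilon>0$ and $\delta\in(0,1)$. Suppose that $\|z\|^2\le B$ almost surely, $\|M_H\|+\|M_B\|\le C_M$, $\xi_k>0$, and*
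$$
n\ge\frac{2B\log(4d/\delta)}{\varepsilon^2\|M_H\|},\qquad
m\ge\frac{2B\log(4d/\delta)}{\varepsilon^2\|M_B\|}.
$$
*Then, with probability at least $1-\delta$,*
$$
\sup_{\|x\|^2\le B}\bigl|x^\top\widehat P_kx-x^\top P_kx\bigr|
\le \mathrm{err}:=2BC_M\xi_k^{-1}(\varepsilon+\varepsilon^2). \tag{1}
$$
*On the same event, $|\mathcal E_{\mathcal D}(\widehat\Pi_k)-\mathcal E_{\mathcal D}(\Pi_k)|\le\mathrm{err}$ for every $\mathcal D$ supported on $\{\|\widetilde z\|^2\le B\}$.*

The bound of Rosati et al. is $\mathrm{err}_k=\sqrt{2k}\cdot\mathrm{err}$, so Theorem 4.1 contains their theorem.

*Proof sketch.* Appendix A has the complete proof. For symmetric $X$ and $0\preceq Z\preceq I$, the function $f(t)=\operatorname{tr}e^{X+tZ}$ satisfies $0\le f''\le f'$. If $Z$ is random with mean $M$, integrating these two inequalities gives
$$
\mathbb E\operatorname{tr}e^{X+tZ}
\;\le\;\operatorname{tr}e^X+(e^t-1)\operatorname{tr}(Me^X)
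\;\le\;\operatorname{tr}e^{X+(e^t-1)M}. \tag{2}
$$
Applying (2) once per sample and then Markov's inequality bounds $\|\widehat S_\lambda-S_\lambda\|$. An eigenvector of $P_k-\widehat P_k$ turns that bound into (1).

### 4.2 Distribution-Specific Energy and Curvature

**Definition 4.2 (Compensated pair; Rosati et al. 2026).** Let $\Pi=[\pi_1\mid\dots\mid\pi_r]$ be any orthogonal matrix, and let $T_k(s):=\operatorname{diag}(sI_k,I_{r-k})$ for $s\ge1$. The defended layer computes $a=\theta_{\rm comp}\theta_{\rm def}\,z\in\mathbb R^{d_a}$. Its two factors are separate parameter blocks, initialized at
$$
\theta_{\rm def}(s)=UT_k(s)\Sigma\Pi^\top V^\top,\qquad
\theta_{\rm comp}(s)=U\Sigma\bigl(T_k(s)\Sigma\Pi^\top\bigr)^{-1}U^\top .
$$
We write $\theta'(s)=(\theta_{\rm comp}(s),\theta_{\rm def}(s),\theta_{\rm rest})$ for the full parameter vector and $\tau\ge1$ for the deployed scale.

The product of the two factors is $U\Sigma V^\top$ for every $s$. Assume that the derivatives and expectations below exist. On example $i$, let $\nabla^2\ell_i\succeq0$ be the Hessian of the loss in the network output. Let $J_{a,i}$ and $J_i(s)$ be the Jacobians of that output with respect to $a$ and to the parameters, at $\theta'(s)$. The Gauss–Newton matrices are
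$$
G_i:=J_{a,i}^\top\nabla^2\ell_i\,J_{a,i},\qquad
G_{\mathcal D}(s):=\mathbb E_{\mathcal D}\bigl[J_i(s)^\top\nabla^2\ell_i\,J_i(s)\bigr].
$$
The population Hessian at $\theta'(s)$ is $\mathcal H_{\mathcal D}(s)=G_{\mathcal D}(s)+R_{\mathcal D}(s)$, which defines the residual $R_{\mathcal D}(s)$. Finally, $\sigma_-$ and $\sigma_+$ are the least and greatest of the first $k$ diagonal entries $\sigma_j$ of $\Sigma$.

**Proposition 4.3 (Curvature from subspace energy; Rosati et al. 2026).** *Fix any orthogonal $\Pi$, and in this statement let $\Pi_k$ denote its first $k$ columns. Assume, with $c_H>0$, $c_B<\infty$, and $\zeta_H,\zeta_B\in(0,1]$:*

- *(i) $\operatorname{tr}(G_i)/d_a\ge c_H$ on every harmful example;*
- *(ii) $\|G_i\|\le c_B$ on every benign example;*
- *(iii) $\|R_H(\tau)\|\le(1-\zeta_H)\|G_H(\tau)\|$, and $\|R_B(s)\|\le(1-\zeta_B)\|G_B(s)\|$ for $s\in\{1,\tau\}$.*

*Then*
$$
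\|\mathcal H_H(\tau)\|\ge\frac{\zeta_H\tau^2c_H\sigma_-^2}{k}\,\mathcal E_H(\Pi_k), \tag{3}
$$
$$
\|\mathcal H_B(\tau)\|\le\frac{2-\zeta_B}{\zeta_B}\|\mathcal H_B(1)\|
+(2-\zeta_B)(\tau^2-1)c_B\sigma_+^2\,\mathcal E_B(\Pi_k). \tag{4}
$$

The proof is in Appendix B. Combining the two results gives the end-to-end certificate.

**Corollary 4.4 (Localized curvature control under estimation).** *Under the hypotheses of Theorem 4.1, deploy the pair with the estimated basis, and suppose that (i)–(iii) hold for it. Then, with probability at least $1-\delta$, (3) holds with energy $\mathcal E_H(\Pi_k)-\mathrm{err}$ and (4) holds with energy $\mathcal E_B(\Pi_k)+\mathrm{err}$, where $\Pi_k$ is the population eigenbasis.*

*Proof.* Apply Proposition 4.3 at $\widehat\Pi_k$ and bound both energies by Theorem 4.1. ∎

## 5 Discussion

**Why does an elementary argument suffice?** Matrix Bernstein treats general centered summands. Ours are positive semidefinite before centering, and $0\preceq Z\preceq I$ implies $Z^2\preceq Z$. The second derivative of the trace exponential is therefore bounded by the first, and the differential inequality closes. Convexity then returns the averaged linear term to the exponent.

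**Limitations.** (i) The result bounds moment errors through $B\|M\|$; we do not reprove matrix Bernstein in general. (ii) Conditions (i)–(iii) of Proposition 4.3 remain assumptions about the network, as they are in the original. (iii) We do not revisit the conditional convergence-rate analysis or the experiments of Rosati et al.

**Conclusion.** The finite-sample guarantee for HarmAlign follows from one differential inequality, Markov's inequality, and one eigenvector computation, at the original sample sizes and with a smaller constant.

## Appendix Overview

- Appendix A: the complete proof of the main theorem.
- Appendix B: the curvature bounds.

Neither appendix relies on any of the works cited above.

## A Proof of Theorem 4.1

**Roadmap.** Lemma A.1 gives the moment bound of Lemma A.2, and Lemma A.3 converts it into a projector bound.

**Lemma A.1 (Two-sided trace bound).** *If $X$ is symmetric, $0\preceq Z\preceq I$, and $t\in\mathbb R$, then*
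$$
t\operatorname{tr}(Ze^X)\;\le\;\operatorname{tr}e^{X+tZ}-\operatorname{tr}e^X\;\le\;(e^t-1)\operatorname{tr}(Ze^X).
$$

*Proof.* Put $A(t):=e^{X+tZ}$ and $f:=\operatorname{tr}A$. Duhamel's formula states that $A'=\int_0^1A^sZA^{1-s}\,ds$. (To obtain it, integrate the derivative of $s\mapsto A(t+h)^sA(t)^{1-s}$ over $[0,1]$, divide by $h$, and let $h\to0$.) Thus $f'=\operatorname{tr}(ZA)$ and $f''=\operatorname{tr}(ZA')$.

Fix $t$ and work in an orthonormal eigenbasis of $A(t)$, with eigenvalues $a_i>0$. Since $a_i^sa_j^{1-s}\le sa_i+(1-s)a_j$ and $Z^2\preceq Z$,
$$
0\le f''=\sum_{i,j}Z_{ij}^2\int_0^1a_i^sa_j^{1-s}\,ds
\le\sum_{i,j}Z_{ij}^2\,\frac{a_i+a_j}{2}
=\operatorname{tr}(Z^2A)\le f'.
$$
So $f'$ is nondecreasing and $e^{-t}f'(t)$ is nonincreasing. Hence $f'(0)\le f'(t)\le e^tf'(0)$ for $t\ge0$, and both inequalities reverse for $t\le0$. Integrate from $0$ to $t$. ∎

**Lemma A.2 (Second-moment deviation).** *Let $Z_1,\dots,Z_n$ be i.i.d. $r\times r$ matrices, $r\le d$, with $0\preceq Z_i\preceq BI$, mean $M$, and average $\widehat M$. If $0<\varepsilon\le1$ and $n\varepsilon^2\|M\|\ge2B\log(4d/\delta)$, then*
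$$
\|\widehat M-M\|\le(\varepsilon+\varepsilon^2)\|M\|
$$
*with probability at least $1-\delta/2$.*

*Proof.* Rescale so that $B=1$. Then $0\preceq M\preceq I$. For any fixed symmetric $X$, average the upper bound of Lemma A.1 over $Z_i$, and then apply its lower bound with $(M,\,e^t-1)$ in place of $(Z,t)$:
$$
\mathbb E\operatorname{tr}e^{X+tZ_i}
\le\operatorname{tr}e^X+(e^t-1)\operatorname{tr}(Me^X)
\le\operatorname{tr}e^{X+(e^t-1)M}.
$$
Let $W_t:=\sum_{i=1}^n\bigl(tZ_i-(e^t-1)M\bigr)$. Applied conditionally on the other samples, the display says that deleting a summand cannot decrease the expected trace exponential. Deleting all of them in turn gives
$$
\mathbb E\operatorname{tr}e^{W_t}\le\operatorname{tr}I\le d .
$$
By Markov's inequality, with probability at least $1-\delta/2$ we have $\operatorname{tr}e^{W_t}\le4d/\delta$ for both $t=\pm\varepsilon$. On this event every eigenvalue of $W_t$ is at most $\log(4d/\delta)\le n\varepsilon^2\|M\|/2$. Since $\varepsilon\le1$, we also have $0\le e^t-1-t\le\varepsilon^2/2+\varepsilon^3$. Therefore, for both signs,
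$$
t(\widehat M-M)=W_t/n+(e^t-1-t)M\preceq(\varepsilon^2+\varepsilon^3)\|M\|\,I .
$$
Divide by $\varepsilon$. ∎

**Lemma A.3 (Projector deviation).** *Let $S,\widehat S$ be symmetric $r\times r$ matrices with top-$k$ projectors $P,\widehat P$ and decreasing eigenvalues $\nu_j,\widehat\nu_j$. If $\xi:=\nu_k-\nu_{k+1}>0$, then $\|\widehat P-P\|\le2\|\widehat S-S\|/\xi$.*

*Proof.* Put $\eta:=\|\widehat S-S\|$. By counting dimensions, the span of the top $k+1$ eigenvectors of $\widehat S$ contains a unit vector $w\in\ker P$. This gives Weyl's inequality, $\widehat\nu_{k+1}\le w^\top\widehat Sw\le\nu_{k+1}+\eta$.

Suppose that $(P-\widehat P)x=sx$ with $x\ne0$ and $s>0$; necessarily $s\le1$. Set $u:=Px$ and $v:=(I-\widehat P)x$, so that $u+v=(1+s)x$. Applying $P$ and $I-\widehat P$ to this identity gives
$$
Pv=su,\qquad (I-\widehat P)u=sv .
$$
Hence $s\|u\|^2=u^\top v=s\|v\|^2$, and we may scale $x$ so that $u$ and $v$ are unit vectors. Since $S$ commutes with $P$ and $\widehat S$ commutes with $\widehat P$,
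$$
\eta\ge v^\top(S-\widehat S)u
=s\bigl(u^\top Su-v^\top\widehat Sv\bigr)
\ge s(\nu_k-\widehat\nu_{k+1})\ge s(\xi-\eta).
$$
Thus $s\xi\le2\eta$.

For the negative eigenvalues of $P-\widehat P$, apply the same argument to $-S$ and $-\widehat S$. Their top-$(r-k)$ projectors are $I-P$ and $I-\widehat P$, and the gap is again $\xi$. ∎

*Proof of Theorem 4.1.* The supremum in (1) equals $B\|\widehat P_k-P_k\|$, which is at most $B$. The spectrum of $S_\lambda$ lies in $[-\|M_B\|,\|M_H\|]$, so $\xi_k\le C_M$, and (1) holds trivially when $\varepsilon>1$.

For $\varepsilon\le1$, apply Lemma A.2 to each of the two samples. With probability at least $1-\delta$,
$$
\|\widehat S_\lambda-S_\lambda\|
\le\|\widehat M_H-M_H\|+\|\widehat M_B-M_B\|
\le C_M(\varepsilon+\varepsilon^2).
$$
Lemma A.3 now gives (1). Taking $x=\widetilde z$ and averaging over $\mathcal D$ gives the energy bound. ∎

## B Curvature of the Compensated Pair

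*Proof of Proposition 4.3.* In Steps 1 and 2, $\mathcal D$ is either distribution, and we drop it from $G_{\mathcal D}$.

*Step 1: inflation is a congruence.* Let $U_k$ hold the first $k$ columns of $U$, and put $T:=I+(\tau-1)U_kU_k^\top$, so that $TU=UT_k(\tau)$. Define a self-adjoint linear map on parameter space by
$$
D(\theta_{\rm comp},\theta_{\rm def},\theta_{\rm rest})
:=(\theta_{\rm comp}T,\;T^{-1}\theta_{\rm def},\;\theta_{\rm rest}).
$$
It preserves the network function at every parameter value, and it sends $\theta'(\tau)$ to $\theta'(1)$. By the chain rule $J_i(\tau)=J_i(1)D$. Writing $G:=G(1)$, we obtain $G(\tau)=DGD$, and hence $\|G(\tau)\|=\|G^{1/2}D^2G^{1/2}\|$.

Let $Q$ be the orthogonal projector onto $\{(YU_k^\top,0,0):Y\in\mathbb R^{d_a\times k}\}$. The map $D$ multiplies this subspace by $\tau$ and has eigenvalues in $\{1,1/\tau\}$ on its complement. Thus $\tau^2Q\preceq D^2\preceq I+(\tau^2-1)Q$. With $\kappa:=\|G^{1/2}QG^{1/2}\|=\|QGQ\|$, this yields
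$$
\tau^2\kappa\;\le\;\|G(\tau)\|\;\le\;\|G(1)\|+(\tau^2-1)\kappa . \tag{5}
$$

*Step 2: the controlled block.* At $\theta'(1)$, the perturbation $(YU_k^\top,0,0)$ has norm $\|Y\|_F$. It changes the layer output on example $i$ by $Yw_i$, where $w_i:=(\sigma_j\pi_j^\top\widetilde z_i)_{j\le k}$. Therefore
$$
\kappa=\max_{\|Y\|_F=1}\mathbb E_{\mathcal D}\bigl[(Yw_i)^\top G_i(Yw_i)\bigr].
$$
On benign data, (ii) gives
$$
\kappa\le c_B\,\mathbb E_B\|w_i\|^2\le c_B\sigma_+^2\,\mathcal E_B(\Pi_k).
$$
On harmful data, the maximum is at least the average over the $kd_a$ standard basis matrices $Y$. So (i) gives
$$
\kappa\ge\frac{\mathbb E_H\bigl[\|w_i\|^2\operatorname{tr}G_i\bigr]}{kd_a}
\ge\frac{c_H\sigma_-^2}{k}\,\mathcal E_H(\Pi_k).
$$

*Step 3: the residual.* By (iii) and the triangle inequality,
$$
\|\mathcal H_H(\tau)\|\ge\zeta_H\|G_H(\tau)\|,\qquad
\|\mathcal H_B(\tau)\|\le(2-\zeta_B)\|G_B(\tau)\|,\qquad
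\|G_B(1)\|\le\zeta_B^{-1}\|\mathcal H_B(1)\|.
$$
Substituting (5) and the bounds of Step 2 gives (3) and (4). ∎
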